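\documentclass[a4paper,12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\lkappa}{\underline{\kappa}}
\newcommand{\ukappa}{\overline{\kappa}}

\title{A short proof of the prediction rates for empirical priors in sparse linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Martin and Tang's posterior concentration theorem for prediction in sparse, high-dimensional linear regression. Their prior is centered at a least squares estimator, so the data appear in both the prior and the likelihood. The existing proof separates the two by H\"older's inequality and bounds each factor. We show that one linear substitution evaluates the relevant expectation exactly, and that the answer is a Jacobian which does not depend on the design, the true coefficients, or the shape of the prior. The in- and out-of-sample rates, with exponential bounds and explicit constants, then follow from Markov's inequality. We also show that a mild sparsity condition, used implicitly in the original proof, is necessary for the stated rate.
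\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose that a response $y \in \RR^n$ is generated according to
\begin{equation}
\label{eq:reg}
y = X\beta + \sigma z, \qquad z \sim \nm_n(0,I),
\end{equation}
where $X$ is a fixed $n \times p$ design with $p \gg n$, and the true coefficient vector $\beta^\star$ has only $s^\star$ non-zero entries. For this problem, \citet{mmw} proposed to combine a fractional power $\alpha \in (0,1)$ of the likelihood with an {\em empirical prior}, centered within each submodel at the least squares estimator. \citet{mt} studied the predictions made by the resulting posterior. Their main rate result, Theorem~1, says that the posterior concentrates at rate $\{n^{-1}s^\star\log(p/s^\star)\}^{1/2}$ in a Hellinger distance averaged over the rows of $X$, with exponentially small mass left outside. Their Theorem~2 is the out-of-sample counterpart.

Both are deduced from theorems in \citet{mmw}, and the work lies in Lemma~2 of that paper, which bounds the expected numerator of a posterior probability. For a prior that is free of data, this step is immediate, because the expectation passes through the prior and leaves a R\'enyi divergence \citep{walker.hjort, zhang, bpy}. For an empirical prior, one faces the expectation of a product of two dependent factors, a likelihood ratio and a prior density. The established remedy, used by \citet{mw2014, mw2019} as well as \citet{mmw}, is H\"older's inequality. The most compact version that we know is Lemma~2 of \citet{martin.shen}, for a related Gaussian model. One chooses an auxiliary exponent, applies the R\'enyi formula to the first factor, computes a moment of the random prior density from a moment generating function, and renormalizes the result so that it can be integrated over the parameter. A different route, based on splitting the submodels into classes and applying chi-square tail bounds, is taken by \citet{fang.ghosh} for unknown $\sigma$. Oracle rates for related posteriors are given by \citet{belitser.ghosal} and \citet{belitser.nurushev}.

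The point of this paper is that the two factors need not be separated. The fractional likelihood ratio shifts the mean of $y$, and the least squares estimator shifts with it. After the shift, the prior density depends on $\beta$ only through $(1-\alpha)\beta$, so over a $k$-dimensional submodel it integrates to $(1-\alpha)^{-k}$. This identity replaces the whole H\"older argument, and it controls prediction error and model size at the same time. The surrounding structure is borrowed. The division into numerator and denominator and the bound on the denominator follow \citet{mmw}, working with an exponential moment of the loss is standard for fractional posteriors \citep{zhang, bpy}, and the Gaussian shift formula is classical. A change of variables of another kind, which moves the data dependence from the prior to the likelihood, appears in \citet{donnet}. No result from these papers is assumed below.

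Section~\ref{S:prior} defines the posterior and its predictive distribution. In Section~\ref{S:theory} we prove the identity and derive the two rate theorems, for every value of the hyperparameters. Two extensions are described in Section~\ref{S:discuss}. The statements in \citet{mt} leave two requirements implicit, one on the growth of $s^\star$ and one on the size of a constant. We make them explicit, and Appendix~\ref{S:details} shows by example that the conclusions are false without them. The proofs of the theorems do not use the appendix.

\section{Empirical prior and predictive distribution}
\label{S:prior}

As in the theory of \citet{mt}, the error variance is known. Dividing $y$ and $\beta$ by $\sigma$ changes none of the posterior probabilities or Hellinger distances of interest, so we set $\sigma=1$.

Write $S_\beta=\{j:\beta_j \neq 0\}$ for the configuration of $\beta$, and $R \leq n$ for the rank of $X$. Fix constants $a,c,\gamma>0$ and $\alpha \in (0,1)$. A configuration $S \subseteq \{1,\ldots,p\}$ with $|S| \leq R$ receives prior mass
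\begin{equation}
\label{eq:S.prior}
\pi(S) = \textstyle\binom{p}{|S|}^{-1} q_n(|S|), \qquad q_n(k) \propto (cp^a)^{-k}, \quad k=0,\ldots,R.
\end{equation}
The construction presupposes that the corresponding submatrices $X_S$ have full column rank, so that $\hat\beta_S(y) = (X_S^\top X_S)^{-1}X_S^\top y$ is defined. Let $g_S$ be the density of $\nm_{|S|}(0,\gamma^{-1}(X_S^\top X_S)^{-1})$. Under the conditional prior $\Pi_{n,S}$, the coordinates outside $S$ are zero and $\beta_S$ has density $g_S(\beta_S-\hat\beta_S(y))$; for $S=\varnothing$, this is the point mass at zero. With $\phi$ the standard normal density on $\RR^n$, the posterior is
\begin{equation}
\label{eq:post}
\Pi^n(d\beta) \propto \phi(y-X\beta)^\alpha \, \Pi_n(d\beta), \qquad \Pi_n = \sum_S \pi(S) \, \Pi_{n,S}.
\end{equation}

Given a $d \times p$ matrix $\tilde X$ of new covariates, the predictive density is
\[ f_{\tilde X}^n(\tilde y) = \int \nm_d(\tilde y \mid \tilde X\beta, I) \, \Pi^n(d\beta), \]
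and its target is $f_{\tilde X}^\star = \nm_d(\tilde X\beta^\star, I)$. We measure accuracy by the Hellinger distance, $H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$. Between $\nm_d(\tilde X\beta^\star,I)$ and $\nm_d(\tilde X\beta,I)$, its square is
\begin{equation}
\label{eq:hellinger}
h_{\tilde X}^2(\beta^\star,\beta) = 2\bigl\{1-e^{-\|\tilde X(\beta-\beta^\star)\|^2/8}\bigr\} \leq \tfrac14 \|\tilde X(\beta-\beta^\star)\|^2.
\end{equation}
The in-sample distance is defined by $h^2(\beta^\star,\beta) = n^{-1}\sum_{i=1}^n h_{x_i}^2(\beta^\star,\beta)$, where $x_1,\ldots,x_n$ are the rows of $X$.

\section{Asymptotic properties}
\label{S:theory}

\subsection{Setup}
\label{SS:setup}

Let $S^\star=S_{\beta^\star}$ have size $s^\star$, with $1 \leq s^\star \leq R$, and let $\E_{\beta^\star}$ denote expectation under \eqref{eq:reg} with $\beta=\beta^\star$. Limits are taken as $n \to \infty$ with $p/n \to \infty$. Define
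\[ \eps_n^2 = n^{-1}s^\star\log(p/s^\star) \quad \text{and} \quad \delta_n^2 = n^{-1}s^\star\log p, \]
so that $\eps_n \leq \delta_n$. \citet{mt} assume that $\eps_n \to 0$ and state their rates in terms of $\eps_n$. The prior \eqref{eq:S.prior} charges a multiple of $\log p$ for each variable, however, and their proof relies on Example~1 of \citet{mmw}, which passes from $\log p$ to $\log(p/s^\star)$ by treating $\log s^\star/\log(p/s^\star)$ as negligible. For the same step we use the weaker condition
\begin{equation}
\label{eq:log}
\log p = O\{\log(p/s^\star)\}, \quad \text{that is,} \quad \delta_n = O(\eps_n).
\end{equation}
This is automatic if $p \geq n^{1+\eta}$, or if $s^\star \leq n^{1-\eta}$, for some fixed $\eta>0$.

No generality is lost here. Proposition~\ref{prop:log} in the appendix shows that, for {\em every} sequence $(n,p,s^\star)$ with $\eps_n \to 0$ that violates \eqref{eq:log}, there are designs for which the rate $\eps_n$ fails. So we obtain Theorem~1 of \citet{mt} for exactly those sequences for which it is true. Our bounds in terms of $\delta_n$ hold with or without \eqref{eq:log}.

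\subsection{An exponential moment bound}
\label{SS:moment}

Define the loss $\ell$ and the constant $\rho \in (0,1)$ by
\[ \ell(\beta) = \tfrac12\alpha(1-\alpha)\|X(\beta-\beta^\star)\|^2 \quad \text{and} \quad \rho = \{\gamma/(\alpha+\gamma)\}^{1/2}. \]
All the rates come from the following finite-sample bound.

\begin{prop}
\label{prop:moment}
For every configuration $S$ with $|S| \leq R$,
\[ \E_{\beta^\star} \int_{\{S_\beta=S\}} e^{\ell(\beta)} \, \Pi^n(d\beta) \leq \frac{\pi(S)\,(1-\alpha)^{-|S|}}{\pi(S^\star)\,\rho^{s^\star}}. \]
\end{prop}

\begin{proof}
Put $\Lambda(\beta)=\phi(y-X\beta)/\phi(y-X\beta^\star)$. The integral equals $\pi(S)N_S/D$, where
\[ N_S = \int e^{\ell}\Lambda^\alpha \, d\Pi_{n,S} \quad \text{and} \quad D = \int \Lambda^\alpha \, d\Pi_n. \]
Since $\alpha\|u\|^2+(1-\alpha)\|v\|^2 = \|\alpha u+(1-\alpha)v\|^2+\alpha(1-\alpha)\|u-v\|^2$, we have
\[ e^{\ell(\beta)} \Lambda(\beta)^\alpha \, \phi(y-X\beta^\star) = \phi\bigl(y-\alpha X\beta-(1-\alpha)X\beta^\star\bigr). \]
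For fixed $\beta_S$, substitute $y=w+\alpha X_S\beta_S$, and note that $\hat\beta_S(y)=\hat\beta_S(w)+\alpha\beta_S$. By Tonelli's theorem,
\begin{align}
\E_{\beta^\star}N_S & = \iint \phi\bigl(y-\alpha X_S\beta_S-(1-\alpha)X\beta^\star\bigr) \, g_S\bigl(\beta_S-\hat\beta_S(y)\bigr) \, dy \, d\beta_S \notag \\
& = \int \phi\bigl(w-(1-\alpha)X\beta^\star\bigr) \int g_S\bigl((1-\alpha)\beta_S-\hat\beta_S(w)\bigr) \, d\beta_S \, dw \notag \\
& = (1-\alpha)^{-|S|}, \label{eq:identity}
\end{align}
because $g_S$ and $\phi$ are probability densities. (If $S=\varnothing$, then $g_S$ and the $\beta_S$-integral are absent.)

For the denominator, keep only the term $S=S^\star$. If $\beta$ is supported on $S^\star$ and $u=\beta_{S^\star}-\hat\beta_{S^\star}(y)$, then
\[ \|y-X\beta\|^2 = \|y-X_{S^\star}\hat\beta_{S^\star}(y)\|^2+\|X_{S^\star}u\|^2 \leq \|y-X\beta^\star\|^2+\|X_{S^\star}u\|^2. \]
Hence, for every $y$,
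\begin{equation}
\label{eq:denominator}
D \geq \pi(S^\star)\int e^{-\alpha\|X_{S^\star}u\|^2/2} \, g_{S^\star}(u) \, du = \pi(S^\star)\,\rho^{s^\star},
\end{equation}
the integral being a ratio of two Gaussian normalizing constants. Combining \eqref{eq:identity} and \eqref{eq:denominator} proves the claim.
\end{proof}

The bound \eqref{eq:denominator} is Lemma~1 of \citet{mmw}, and the identity \eqref{eq:identity} takes the place of their Lemmas~2 and~3.

It remains to sum a geometric series. Set $b=c/\rho$ and $r=\{(1-\alpha)cp^a\}^{-1}$, and from now on let $p$ be large enough that $r \leq \frac12$ and $p \geq \max(b,2)$. By \eqref{eq:S.prior}, the ratios $\pi(S)/\pi(S^\star)$ with $|S|=k$ add up to $\binom{p}{s^\star}(cp^a)^{s^\star-k}$, and $\binom{p}{s^\star} \leq p^{s^\star}$. Therefore, for any real $m \geq 0$,
\begin{equation}
\label{eq:master}
\E_{\beta^\star}\int_{\{|S_\beta| \geq m\}} e^{\ell(\beta)} \, \Pi^n(d\beta) \leq (bp^{1+a})^{s^\star}\sum_{k \geq m} r^k \leq 2\,(bp^{1+a})^{s^\star} r^m.
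\end{equation}

\subsection{Concentration rates}
\label{SS:rates}

The case $m=0$ of \eqref{eq:master} gives the main theorem of \citet{mt}.

\begin{thm}
\label{thm:in}
Let $M_0^2=(3+a)/\{2\alpha(1-\alpha)\}$. The posterior \eqref{eq:post} satisfies
\[ \sup_{\beta^\star:|S_{\beta^\star}|=s^\star} \E_{\beta^\star}\Pi^n(\{\beta: h(\beta^\star,\beta)>M_0\delta_n\}) \leq 2p^{-s^\star}. \]
In particular, under \eqref{eq:log}, there is a constant $M>0$ such that
\[ \sup_{\beta^\star:|S_{\beta^\star}|=s^\star} \E_{\beta^\star}\Pi^n(\{\beta: h(\beta^\star,\beta)>M\eps_n\}) \leq 2e^{-n\eps_n^2} \to 0. \]
\end{thm}

\begin{proof}
Let $B_n=\{\beta:\ell(\beta)>(3+a)s^\star\log p\}$. Markov's inequality and \eqref{eq:master} give
\begin{equation}
\label{eq:tail}
\E_{\beta^\star}\Pi^n(B_n) \leq 2(bp^{1+a})^{s^\star}p^{-(3+a)s^\star} \leq 2p^{-s^\star}.
\end{equation}
Averaging \eqref{eq:hellinger} over the rows of $X$ gives
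\begin{equation}
\label{eq:h.loss}
h^2(\beta^\star,\beta) \leq \frac{\|X(\beta-\beta^\star)\|^2}{4n} = \frac{\ell(\beta)}{2\alpha(1-\alpha)n},
\end{equation}
which is at most $M_0^2\delta_n^2$ outside $B_n$. This proves the first claim. For the second, choose $M$ with $M\eps_n \geq M_0\delta_n$, and note that $p^{-s^\star} \leq e^{-n\eps_n^2} \leq n/p \to 0$.
\end{proof}

Because \eqref{eq:master} bounds a moment, the rate for the predictive density \citep[][Corollary~1]{mt} requires no splitting of the parameter space.

\begin{cor}
\label{cor:pred}
Uniformly over $\beta^\star$ with $|S_{\beta^\star}|=s^\star$,
\[ \E_{\beta^\star}\,\frac1n\sum_{i=1}^n H^2(f_{x_i}^\star,f_{x_i}^n) \leq M_0^2\delta_n^2, \]
and the right-hand side is $O(\eps_n^2)$ under \eqref{eq:log}.
\end{cor}

\begin{proof}
By convexity of $H^2$, the left-hand side is at most $\E_{\beta^\star}\int h^2(\beta^\star,\beta)\,\Pi^n(d\beta)$. By Jensen's inequality and \eqref{eq:master},
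\[ \E_{\beta^\star}\int \ell \, d\Pi^n \leq \log\{2(bp^{1+a})^{s^\star}\} \leq (3+a)s^\star\log p. \]
Now apply \eqref{eq:h.loss}.
\end{proof}

To predict at a new $d \times p$ matrix $\tilde X$, we must compare $\|\tilde Xv\|$ with $\|Xv\|$ for sparse $v$. For $t \geq 1$, the relevant sparse singular values are
\[ \lkappa(t;X) = \inf_{0<|S_v| \leq t}\frac{\|Xv\|}{n^{1/2}\|v\|} \quad \text{and} \quad \ukappa(t;\tilde X) = \sup_{0<|S_v| \leq t}\frac{\|\tilde Xv\|}{d^{1/2}\|v\|}. \]
The sparsity of $v=\beta-\beta^\star$ is already controlled by \eqref{eq:master}, so we also obtain Theorem~2 of \citet{mt}.

\begin{thm}
\label{thm:out}
Fix $d \geq 1$ and $C>2+a^{-1}$, and suppose that $\lkappa(Cs^\star;X)>0$. Let $M=d^{1/2}M_0$ and $0<G<\min\{1,a(C-2)-1\}$. Then, for all large $n$,
\[ \sup_{\beta^\star:|S_{\beta^\star}|=s^\star} \E_{\beta^\star}\Pi^n\Bigl(\Bigl\{\beta: h_{\tilde X}(\beta^\star,\beta) > \frac{M\,\ukappa(Cs^\star;\tilde X)\,\delta_n}{\lkappa(Cs^\star;X)}\Bigr\}\Bigr) \leq 4p^{-Gs^\star} \leq 4e^{-Gn\eps_n^2}. \]
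Under \eqref{eq:log}, the same holds with $\eps_n$ in place of $\delta_n$ and a larger constant $M$.
\end{thm}

\begin{proof}
If $\beta \notin B_n$ and $|S_\beta|<(C-1)s^\star$, then $\beta-\beta^\star$ has at most $Cs^\star$ non-zero entries, so \eqref{eq:hellinger} gives
\[ h_{\tilde X}^2(\beta^\star,\beta) \leq \frac{d\,\ukappa^2(Cs^\star;\tilde X)}{\lkappa^2(Cs^\star;X)} \cdot \frac{\|X(\beta-\beta^\star)\|^2}{4n} \leq \frac{M^2\,\ukappa^2(Cs^\star;\tilde X)\,\delta_n^2}{\lkappa^2(Cs^\star;X)}. \]
The event in the theorem is therefore contained in $B_n \cup \{|S_\beta| \geq (C-1)s^\star\}$. Apply \eqref{eq:tail} to the first set and, since $e^\ell \geq 1$, apply \eqref{eq:master} with $m=(C-1)s^\star$ to the second. The total is at most
\[ 2p^{-s^\star}+2(bp^{1+a}r^{C-1})^{s^\star}. \]
Finally, $bp^{1+a}r^{C-1}$ is a constant times $p^{1-a(C-2)}$, which is eventually below $p^{-G}$.
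\end{proof}

\citet{mt} write only ``$C>2$'' in their statement, but they appeal to Theorem~3 of \citet{mmw}, whose constant must grow like $a^{-1}$. Their $C$ should therefore be read as a sufficiently large constant. Proposition~\ref{prop:C} confirms that it cannot be arbitrary: the conclusion is false whenever $\lfloor C \rfloor<1+a^{-1}$. Their second constant, $C'$, which appears in $\ukappa$, is here equal to $C$.

\subsection{Uncertainty quantification}
\label{SS:uq}

The remaining theorem in \citet{mt}, a Bernstein--von Mises result, does not depend on the rates. We have nothing to remove from their argument, and record it for completeness. Let $\pi^n(S)=\Pi^n(S_\beta=S)$. By conjugacy, the posterior of $\tilde X\beta$ is a mixture that gives weight $\pi^n(S^\star)$ to
\[ \nm_d\bigl(\tilde X_{S^\star}\hat\beta_{S^\star}(y), \, (\alpha+\gamma)^{-1}\tilde X_{S^\star}(X_{S^\star}^\top X_{S^\star})^{-1}\tilde X_{S^\star}^\top\bigr). \]
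Its total variation distance from this normal law is thus at most $1-\pi^n(S^\star)$, which vanishes in expectation under their hypothesis that $\E_{\beta^\star}\pi^n(S^\star) \to 1$. Convolving both laws with $\nm_d(0,I)$ cannot increase the distance, so the conclusion carries over to the predictive distribution.

\section{Discussion}
\label{S:discuss}

If $\Pi_{n,S}$ did not depend on the data, then the expectation in \eqref{eq:identity} would equal one. So the cost of centering at the least squares estimator is exactly a factor $(1-\alpha)^{-1}$ per coordinate. The benefit is that the lower bound \eqref{eq:denominator} does not depend on the magnitude of $\beta^\star$. Two extensions follow from the way these facts were proved.

First, \eqref{eq:identity} holds for any fixed probability density $g_S$. Normality of the prior was used only to evaluate the integral in \eqref{eq:denominator}. If we assume instead that $\int\|X_Su\|^2g_S(u)\,du \leq K|S|$ for a constant $K$ and all $S$, then Jensen's inequality bounds that integral below by $e^{-\alpha Ks^\star/2}$. The results of Section~\ref{SS:rates} then hold as stated, with $\rho=e^{-\alpha K/2}$ in the proofs.

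Second, Proposition~\ref{prop:moment} does not use the form of $\pi$. Take $q_n(k) \propto \{k/(ep)\}^{ak}$, a complexity prior of the kind in \citet{castillo.vaart}. Once $\{n/(ep)\}^a \leq (1-\alpha)/2$, summing over $S$ and using $\binom{p}{s^\star} \leq (ep/s^\star)^{s^\star}$ gives
\[ \E_{\beta^\star}\int e^{\ell}\,d\Pi^n \leq 2\rho^{-s^\star}(ep/s^\star)^{(1+a)s^\star} = e^{O(n\eps_n^2)}. \]
With this prior, Markov's inequality and \eqref{eq:h.loss} give the in-sample rate $\eps_n$ even when \eqref{eq:log} fails.

\appendix

\section{Technical details}
\label{S:details}

This appendix contains the two counterexamples. Let $P_S$ be the orthogonal projection onto the column space of $X_S$. Pythagoras' theorem and the integral in \eqref{eq:denominator} give
\begin{equation}
\label{eq:S.post}
\pi^n(S) \propto \pi(S)\,\rho^{|S|}\,e^{-\alpha\|y-P_Sy\|^2/2}.
\end{equation}
For $w \sim \nm_n(\mu,I)$, a Gaussian integral in each of $|S|$ orthonormal coordinates gives
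\begin{equation}
\label{eq:mgf}
\E\,e^{\alpha\|P_Sw\|^2/2} = (1-\alpha)^{-|S|/2}\exp\Bigl\{\frac{\alpha\|P_S\mu\|^2}{2(1-\alpha)}\Bigr\}.
\end{equation}
Call a design {\em generic} if every $n$ of its columns are linearly independent. Such a design has $R=n$ and satisfies the rank requirement in Section~\ref{S:prior}. Any design can be made generic by an arbitrarily small perturbation, even with a linearly independent set of columns held fixed, because each $n \times n$ minor is a non-zero polynomial in the remaining entries. We also use that $P_S$ is continuous in $X$ wherever $X_S$ has full column rank.

\subsection{The condition on the sparsity level}

If \eqref{eq:log} fails, then $\log p/\log(p/s^\star) \to \infty$ along a subsequence, and the next result applies along that subsequence. An example with $\eps_n \to 0$ is $p=\lceil n\log n\rceil$ and $s^\star=\lceil n/\log n\rceil$.

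\begin{prop}
\label{prop:log}
Suppose that $\eps_n \to 0$ and $\log p/\log(p/s^\star) \to \infty$. Then there are generic designs $X$ and vectors $\beta^\star$ with $|S_{\beta^\star}|=s^\star$ such that, for every $M>0$,
\[ \E_{\beta^\star}\Pi^n(\{\beta:h(\beta^\star,\beta)>M\eps_n\}) \to 1. \]
\end{prop}

\begin{proof}
Write $s=s^\star$. The assumptions allow us to choose $A=A_n>0$ with
\[ \log(p/s)=o(A^2) \quad \text{and} \quad A^2=o(\min\{\log p,\,n/s\}). \]
Since $p/s \to \infty$ and $\eps_n \to 0$, we have $s=o(n)$, so we may assume that $2s \leq n$. Let $\beta^\star$ equal $A$ in its first $s$ coordinates and zero elsewhere. Start with the block diagonal design $\mathrm{diag}(I_s,V)$, where $V$ is an $(n-s) \times (p-s)$ Vandermonde matrix with distinct nodes, and put $\mu=X\beta^\star$. For $|S| \leq s$, the matrix $X_S$ has full column rank and $\|P_S\mu\|^2=A^2|S \cap S^\star|$. A small perturbation of the last $p-s$ columns therefore yields a generic design with
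\[ \|P_S\mu\|^2 \leq 2A^2|S| \quad \text{for all $S$}; \]
this follows from continuity when $|S| \leq s$, and from $\|\mu\|^2=sA^2$ when $|S|>s$. Finally, multiply $X$ on the left by an orthogonal matrix chosen so that every entry of $\mu$ equals $A(s/n)^{1/2}$. The design stays generic and the norms $\|P_S\mu\|$ are unchanged.

Using $\pi^n(S) \leq \pi^n(S)/\pi^n(\varnothing)$ together with \eqref{eq:S.post} and \eqref{eq:mgf}, we get
\[ \E_{\beta^\star}\{1-\pi^n(\varnothing)\} \leq \sum_{S \neq \varnothing}\frac{\pi(S)}{\pi(\varnothing)}\,\E_{\beta^\star}e^{\alpha\|P_Sy\|^2/2} \leq \sum_{k \geq 1}\Bigl\{\frac{e^{\alpha A^2/(1-\alpha)}}{cp^a(1-\alpha)^{1/2}}\Bigr\}^k. \]
This vanishes because $A^2=o(\log p)$, so the expected posterior mass at $\beta=0$ tends to one. But $sA^2/n \to 0$, so
\[ h^2(\beta^\star,0) = 2\{1-e^{-sA^2/(8n)}\} \sim sA^2/(4n), \]
and hence $h^2(\beta^\star,0)/\eps_n^2 \sim A^2/\{4\log(p/s)\} \to \infty$.
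\end{proof}

\subsection{The constant in the out-of-sample rate}

When $a$ is small, the many configurations that reproduce $X\beta^\star$ with a few extra variables can together outweigh the true one.

\begin{prop}
\label{prop:C}
Let $C>2$ satisfy $\lfloor C \rfloor<1+a^{-1}$, and take $s^\star=d=1$ and $p=n^2$. Then there are generic designs $X$, vectors $\beta^\star$ with one non-zero entry, and rows $\tilde X$ such that $\lkappa(C;X)>0$ and, for every $M>0$ and $C' \geq 1$,
\[ \E_{\beta^\star}\Pi^n\Bigl(\Bigl\{\beta:h_{\tilde X}(\beta^\star,\beta)>\frac{M\,\ukappa(C';\tilde X)\,\eps_n}{\lkappa(C;X)}\Bigr\}\Bigr) \to 1. \]
\end{prop}

\begin{proof}
Let $k=\lfloor C \rfloor$, and let $X_0$ be a $k \times p$ Vandermonde matrix with distinct nodes, padded with $n-k$ rows of zeros. Any $k$ columns of $X_0$ form a basis of its column space. Set $A=1/\lkappa(C;X_0)$, $\beta^\star=Ae_1$, and $\tilde X=A^{-1}e_1^\top$, where $e_1$ is the first coordinate vector. By continuity, there is a generic $X$ near $X_0$ such that
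\[ \lkappa(C;X) \geq (2A)^{-1} \quad \text{and} \quad \|(I-P_S)X\beta^\star\| \leq n^{-1} \text{ whenever $|S|=k$}. \]
Since $\ukappa(C';\tilde X)=A^{-1}$, the threshold in the proposition is at most $2M\eps_n \to 0$. On the other hand, $h_{\tilde X}^2(\beta^\star,\beta)=2(1-e^{-1/8})$ whenever $\beta_1=0$. So it is enough to show that $\E_{\beta^\star}\sum_{S \ni 1}\pi^n(S) \to 0$.

By \eqref{eq:S.post}, with $z=y-X\beta^\star$, the probabilities $\pi^n(S)$ are proportional to
\[ W_S = \frac{\pi(S)}{\pi(\varnothing)}\,\rho^{|S|}\exp\bigl\{\tfrac\alpha2\bigl(\|z\|^2-\|y-P_Sy\|^2\bigr)\bigr\}. \]
If $1 \in S$, then the exponent equals $\alpha\|P_Sz\|^2/2$. A fraction $j/p$ of the configurations of size $j$ contain the index $1$, so \eqref{eq:mgf} gives
\[ \E_{\beta^\star}\sum_{S \ni 1}W_S \leq \sum_{j \geq 1}\frac jp\,\{cp^a(1-\alpha)^{1/2}\}^{-j} = O(p^{-1-a}). \]
If $|S|=k$, then $\|y-P_Sy\| \leq \|z\|+n^{-1}$. On the event $\{\|z\| \leq n\}$, whose complement has probability at most $n^{-1}$, it follows that $\sum_S W_S \geq e^{-3\alpha/2}\rho^k(cp^a)^{-k}$. Therefore,
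\[ \E_{\beta^\star}\sum_{S \ni 1}\pi^n(S) \leq n^{-1}+O(p^{ak-1-a}), \]
which vanishes because $k<1+a^{-1}$.
\end{proof}

\end{document}
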